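# Counting and Dating Structural Changes in Multivariate Systems without a Minimum Regime Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of structural change in regression relies on regimes that are long enough for each change to be detected on its own. We show that changes can be counted, and dated as well as an oracle could date them, without any such condition. We consider a system of regressions with $T$ observations and $p$ candidate variables, a bounded number of which are active. The coefficients may change at any date, or at every date. The estimator is the smallest number of changes for which the residuals pass an energy distance test of homogeneity. Its relative error vanishes when the number of changes is of larger order than $\sqrt{T\log(ep)}$, and this order cannot be improved. The errors need only be tight and independent of the regressors. If they are also stationary and mixing, the same principle gives asymptotically exact confidence bounds for the number of correctly dated changes. It also gives a dating rule that is asymptotically Bayes for every bounded stationary ergodic coefficient process.

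## 1 Introduction

Predictive relationships in finance, marketing and news analytics often involve several responses and a large pool of candidate variables. Many of these relationships are short-lived. A regime may end long before its coefficients can be estimated, and a sample may contain many changes of which none is significant by itself. The analyst would still like to know how many changes took place and where they are most likely to be.

Malo, Viitasaari, Gorskikh and Ilmonen (2018) proposed an unusual criterion for such systems. Most non-parametric methods cut the sample where the pieces differ most. Their method cuts it so that the residuals of the pieces differ least, as measured by energy distance. Their consistency results concern a fixed and known number of regimes, each occupying a positive fraction of the sample, and i.i.d. errors with a finite moment. The criterion itself, however, does not refer to the length of a regime. Any sequence of coefficients produces residuals, and one can ask whether these look homogeneous. We study how much this requirement reveals about the true sequence.

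We have two objectives. The first is to count the changes. We prove that the simplest coefficient path with homogeneous residuals has the right number of changes, up to a factor $1+o_P(1)$, once that number is of larger order than $\sqrt{T\log(ep)}$. Below a constant multiple of this order no estimator succeeds uniformly, even with known Gaussian distributions. The second objective is to date the changes. Since consistent dating is then impossible in general, we compare with an oracle that knows the distributions and the pattern of the changes. A maximin rule over the accepted paths matches this oracle.

Existing theory for regression identifies the changes one at a time. The regimes of Bai and Perron (1998) and Qu and Perron (2007) grow with the sample. In large dimensions, Rinaldo et al. (2021) require a lower bound on the regime length times the squared jump. Cho and Li (2025) determine how large this product must be for a single change, and a recent preprint (arXiv:2612.22385) treats heavy tails. For mean shifts, the sum of squared jumps can be estimated without locating them (Müller and Stadtmüller, 1999; Hao, Niu and Xiao, 2023), but this sum does not determine their number. Hore and Ramdas (2026) study distribution-free confidence bounds for the number of distributional changes and show that only lower bounds can be non-trivial.

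Several of our ingredients come from elsewhere. Choosing the simplest model accepted by a test goes back to Donoho (1988), Davies and Kovac (2001) and Frick, Munk and Sieling (2014). Analytic continuation in the regressors is the identification argument for random coefficient models (Beran and Hall, 1992; Beran and Millar, 1994). Gassiat, Le Corff and Lehéricy (2020) use a related argument to recover the law of a hidden process in unknown noise. Those results give weak consistency for a distribution, which determines neither the frequency of exact ties nor anything about a vanishing fraction of the sample. Our oracle is that of compound decision theory (Robbins, 1951; Weissman et al., 2005), and our simultaneous bounds are of the type studied by Goeman and Solari (2011).

Our results differ from this literature in three respects. There is no condition on the spacing of the changes. The count requires no moments, stationarity or weak dependence of the errors. Finally, accuracy is measured relative to the number of changes, down to the smallest order at which this is possible. The main new tool is a differential operator that exactly cancels every window of observations containing no change.

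Section 2 gives the model and Section 3 the test statistics. Counting is treated in Section 4 and dating in Section 5. Section 6 concludes, and the proofs are in Appendix A.

## 2 Model

We observe $(x_t,y_t)\in\mathbb R^p\times\mathbb R^q$ with
$$
y_t=(\beta_t^0)'x_t+u_t,\qquad t=1,\dots,T,
$$
where $\beta^0_t\in\mathbb R^{p\times q}$. A superscript $0$ marks a true value, and $|\cdot|$ is the Euclidean norm of a vector or matrix. The dimension $p$ may depend on $T$. The number of equations $q$, a sparsity bound $s\le p$ and a size bound $M$ are fixed and known.

A *path* is a sequence $b=(b_1,\dots,b_T)$ of $p\times q$ matrices. Its *support* is the set of rows that are non-zero at some date. Let $\mathcal B$ be the set of paths with $\max_t|b_t|\le M$ whose support has at most $s$ elements. Within the support, variables may enter and leave freely. The change points of $b$, their number and the residuals are
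$$
J(b)=\{t<T: b_t\ne b_{t+1}\},\qquad k(b)=\#J(b),\qquad e_t(b)=y_t-b_t'x_t .
$$
We write $J^0=J(\beta^0)$ and $k^0=k(\beta^0)$.

Given a measure $S_1(b)$ of residual heterogeneity and a threshold $\tau=\tau_T$, we estimate $k^0$ by
$$
\hat k=\min\{k(b): b\in\mathcal B,\ S_1(b)\le\tau\},\tag{1}
$$
with $\hat k=0$ if no path is accepted. No regression is fitted within a regime, and the size of the residuals plays no role.

## 3 Energy distance

### 3.1 A bounded energy distance

To avoid moment conditions we use the bounded distance $\rho(z)=1-e^{-|z|}$; see Sejdinovic et al. (2013) for such variants. For distributions $P,Q$ on $\mathbb R^m$ and independent $Z,\tilde Z\sim P$ and $W,\tilde W\sim Q$, put
$$
\mathcal E(P,Q)=2\mathbb E\rho(Z-W)-\mathbb E\rho(Z-\tilde Z)-\mathbb E\rho(W-\tilde W).
$$
The function $e^{-|z|}$ is the characteristic function of the standard Cauchy law $\sigma$, whose density is proportional to $(1+|\xi|^2)^{-(m+1)/2}$. In terms of characteristic functions, therefore,
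$$
\mathcal E(P,Q)=\int|\varphi_P-\varphi_Q|^2\,d\sigma .\tag{2}
$$
In particular, $\|P-Q\|=\mathcal E(P,Q)^{1/2}$ is a metric.

**Lemma 1.** *(i) For every distribution $R$, $\|R\otimes P-R\otimes Q\|\le\|P-Q\|$. (ii) If $f$ ranges over a bounded subset of the Schwartz space, then $|\int f\,d(P-Q)|\le C\|P-Q\|$, where $C$ depends only on that subset.*

Part (i) follows from (2), since $|\varphi_R|\le1$ and the marginals of $\sigma$ are standard Cauchy. Part (ii) follows from Fourier inversion and the Cauchy–Schwarz inequality, with $C^2$ a multiple of $\sup_f\int|\hat f(\xi)|^2(1+|\xi|^2)^{(m+1)/2}d\xi$.

### 3.2 Homogeneity of residual windows

Let $d=\min(2s,p)$, and let $U$ be a set of $d$ variables containing the support of $b$. For $n\le T/2$ there are $N=T-n+1$ windows of $n$ consecutive dates. In each window we record the coefficients $v$, the residuals $e$ and the regressors $x$, retaining only the variables in $U$.

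Let $\Gamma(b)$ be the empirical distribution of these $N$ triples $(v,e,x)$. Denote its $(v,e)$-marginal by $\Theta(b)$, and its $v$-, $e$- and $x$-marginals by $\Pi(b)$, $\hat F(b)$ and $\hat G$. The dependence on $n$ and $U$ is suppressed. Define
$$
S_1(b)=\max_U\sum_{n\le T/2}2^{-n}\,\mathcal E\big(\Gamma(b),\Theta(b)\otimes\hat G\big),\qquad
S_2(b)=\sum_{n\le T/2}2^{-n}\,\mathcal E\big(\Theta(b),\Pi(b)\otimes\hat F(b)\big).
$$
The second sum does not depend on $U$.

Both statistics are analogues of distance covariance (Székely, Rizzo and Bakirov, 2007). The first asks whether coefficients and residuals are homogeneous across values of the regressors. The second asks whether the residuals are homogeneous across regimes. Its term $n=1$ vanishes exactly when all coefficient values have the same empirical residual distribution, and so corresponds to the criterion of Malo et al. (2018).

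## 4 Consistency

All bounds in the following assumptions are uniform in $T$.

**Assumption A1.** The path $\beta^0$ is non-random and belongs to $\mathcal B$.

**Assumption A2.** The regressors are strictly stationary, their uniform mixing coefficients satisfy $\sum_{h\ge1}\phi(h)\le C_0$, and the laws of their coordinates form a tight family. There is an open interval $\mathcal I$ such that, for every $n$ and every set $U$ of $d$ variables, the law $G$ of a regressor window has a smooth density $g$ on the cube $\mathcal I^{dn}$. There, $1/g$ and each derivative of $g$ are bounded uniformly in $U$.

**Assumption A3.** The sequence $(u_t)$ is independent of $(x_t)$, and the laws of the $u_t$ form a tight family.

**Assumption A4.** The jumps do not vanish:
$$
\lim_{\kappa\downarrow0}\ \limsup_{T\to\infty}\ \frac1{k^0}\#\{t\in J^0:|\beta^0_{t+1}-\beta^0_t|<\kappa\}=0 .
$$

**Assumption A5.** The errors are strictly stationary with summable strong mixing coefficients, and their law does not depend on $T$.

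Assumption A2 holds for i.i.d. centred Gaussian regressors whose covariance eigenvalues are bounded above and away from zero. It also holds for independent Cauchy regressors. For fixed $p$, summable strong mixing can replace uniform mixing (see Appendix A.1), which admits non-degenerate stable Gaussian vector autoregressions.

Assumption A3 permits long memory, changing volatility and infinite means. A bounded time-varying intercept may be included in $u_t$. Its changes are not counted, since they cannot be distinguished from the errors. Assumption A4 holds if all jumps exceed some unknown positive constant, however small. Assumption A5 is needed only for the results of Section 5.

### 4.1 Number of change points

We first check that the true path is accepted. With $F$ the law of an error window under A5, put
$$
\begin{aligned}
R_1&=\max_U\sum_{n\le T/2}2^{-n}\big\{\mathcal E(\Gamma(\beta^0),\Theta(\beta^0)\otimes G)+\mathcal E(\hat G,G)\big\},\\
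R_2&=\sum_{n\le T/2}2^{-n}\big\{\mathcal E(\Theta(\beta^0),\Pi(\beta^0)\otimes F)+\mathcal E(\hat F(\beta^0),F)\big\}.
\end{aligned}
$$
Lemma 1(i) and the triangle inequality give $S_i(\beta^0)\le2R_i$.

**Lemma 2.** *Under A1–A3, $\mathbb ER_1\le C\log(ep)/T$, where $C$ depends only on $s$ and $C_0$. Under A1 and A5, $\mathbb ER_2=O(1/T)$.*

The threshold is required to satisfy
$$
\frac{T\tau}{\log(ep)}\to\infty,\qquad \frac{T\sqrt\tau}{k^0}\to0 .\tag{3}
$$
If $k_T/\sqrt{T\log(ep)}\to\infty$, then $\tau=k_T\sqrt{\log(ep)}/T^{3/2}$ satisfies (3) for all paths with $k^0\ge k_T$. The universal choice $\tau=\log(ep)\log T/T$ loses only a factor $\sqrt{\log T}$ in the range of $k^0$.

**Theorem 1.** *Under A1–A3, $\mathbb P(\hat k>k^0)\le 2C\log(ep)/(T\tau)$ for every $T$. If A4 and (3) also hold, then*
$$
\hat k/k^0\to1\quad\text{in probability.}
$$

The first claim is Lemma 2 combined with Markov's inequality. The second is proved by contradiction in Appendix A.2, and we outline the idea.

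Two accepted paths describe the same data. They therefore give nearly the same conditional characteristic function of a response window given its regressors. This function is an average over windows of
$$
\mathcal K(v,e;x,\omega)=\exp\Big\{i\sum_{j=1}^n\omega_j'(v_j'x_j+e_j)\Big\}.\tag{4}
$$
When $k^0=o(T)$, almost all windows contain no change, and their unknown contribution dominates the average. In such a window, however, (4) depends on $x$ only through the matrix $\sum_jx_j\omega_j'$. Differentiating in a direction that preserves this matrix removes these windows exactly, whatever their coefficients and errors. What remains has size $k^0/T$, is known up to $O(\sqrt\tau)$, and determines the number of changes.

### 4.2 Optimality of the threshold

**Theorem 2.** *Let $x_t\sim N(0,I_p)$ and $u_t\sim N(0,I_q)$ all be independent. There is an absolute constant $c>0$ with the following property. Suppose that $k_T\to\infty$ and $k_T\le c\min\{\sqrt{T\log(ep)},T\}$. Then every estimator $\tilde k$ satisfies*
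$$
\liminf_{T\to\infty}\ \sup_{\beta^0}\ \mathbb P\big(|\tilde k/k^0-1|\ge1/10\big)\ge1/4 .
$$
*The supremum is over paths in $\mathcal B$ with $k_T\le k^0\le4k_T$ whose jumps are all at least $\min(M,1/2)$.*

Thus arbitrary unknown errors do not increase the order of the threshold. The proof is in Appendix A.3.

## 5 Non-parametric dating of change points

### 5.1 Confidence bounds for correctly dated changes

A *report* is a vector $a\in[0,1]^{T-1}$, where $a_t$ is the probability of declaring a change at date $t$. Its number of hits is $H(a)=\sum_{t\in J^0}a_t$. We now use both statistics and define
$$
\mathcal C=\{b\in\mathcal B: S_1(b)\le\tau,\ S_2(b)\le\tau,\ k(b)\le2\hat k\},\qquad
L(a)=\min_{b\in\mathcal C}\sum_{t\in J(b)}a_t ,
$$
with $L=0$ if $\mathcal C$ is empty.

Fix a set $U^0$ of $s$ variables containing the support of $\beta^0$, and let $z_t=(x_{t,U^0},y_t)$. A function $D$ of $2r$ such observations, with values in $[0,1]$, defines the report $a^D_t=D(z_{t-r+1},\dots,z_{t+r})$. We set $a_t^D=0$ when the window does not fit in the sample.

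**Theorem 3.** *Assume A1–A5 and (3).*

*(i) With probability tending to one, $L(a)\le H(a)$ for all reports $a$ simultaneously.*

*(ii) For every $r$ and every continuous $D$, $L(a^D)=H(a^D)+o_P(k^0)$.*

The number of hits of any continuous local detector can thus be estimated from the data, although it remains unknown which of its alarms are correct.

For $q>1$ the proof cannot proceed by recovering the distribution of the coefficient matrices, which is in general not identified when equations share regressors (Masten, 2018). Homogeneity across regimes lets us identify the joint law of the data and the change indicator directly. See Appendix A.4.

### 5.2 Comparison with an oracle

Fix an alarm budget $\gamma\in(0,1)$ and define
$$
\hat a\in\operatorname*{argmax}\Big\{L(a):\ \sum_ta_t\le\gamma T\Big\}.
$$
This definition involves no choice of detector, window width or prior.

**Theorem 4.** *(a) Assume A1–A5 and (3), and suppose that every error window has a density. For fixed $r$, let $H^*_r$ be the supremum of $\mathbb EH(a)$ over all reports*
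$$
a_t=D(x_{t-r+1},y_{t-r+1},\dots,x_{t+r},y_{t+r})
$$
*with $\mathbb E\sum_ta_t\le\gamma T$. Here $D$ is measurable and may depend on $T$, $\beta^0$ and all distributions. Then*
$$
H(\hat a)\ge H^*_r-o_P(k^0).
$$

*(b) Let $p$ and the law of the regressors be fixed. Assume A2, A3 and A5, and let $\tau\to0$ with $T\tau\to\infty$. Let $(\beta^0_t)$ be a stationary ergodic process with paths in $\mathcal B$, independent of $(x_t,u_t)$, with $\mathbb P(\beta^0_0\ne\beta^0_1)>0$. Then every report $a$ computed from the whole sample with $\sum_ta_t\le\gamma T$ satisfies*
$$
\mathbb EH(a)\le\mathbb EH(\hat a)+o(T).
$$

Part (b) includes the Bayes rule that knows the laws of the coefficients, regressors and errors. It applies in particular to Markov switching coefficients (Hamilton, 1989) with an unknown number of states. The proof is in Appendix A.5.

## 6 Conclusions

Residual homogeneity carries information about structural change far beyond the setting of a few long regimes. It determines the number of changes down to the optimal order $\sqrt{T\log(ep)}$, and it yields a dating rule that matches an oracle.

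The results have a price. Unlike Malo et al. (2018), we require the regressors to have the same law in every regime and a smooth density on a cube, which excludes count variables. The support of the path has bounded size. We obtain no rate for $\hat k/k^0-1$ and no efficient algorithm for the combinatorial problem (1). These questions remain open.

## References

Bai, J. and P. Perron (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47–78.

Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* 20, 1970–1984.

Beran, R. and P. W. Millar (1994). Minimum distance estimation in random coefficient regression models. *Ann. Statist.* 22, 1976–1992.

Cho, H. and H. Li (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

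Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29, 1–65.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Frick, K., A. Munk and H. Sieling (2014). Multiscale change point inference. *J. R. Statist. Soc. B* 76, 495–580.

Gassiat, É., S. Le Corff and L. Lehéricy (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21. arXiv:1902.01070.

Goeman, J. J. and A. Solari (2011). Multiple testing for exploratory research. *Statist. Sci.* 26, 584–597.

Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica* 57, 357–384.

Hao, N., Y. S. Niu and H. Xiao (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Statist.* 17. arXiv:2108.09431.

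Hore, R. and A. Ramdas (2026). Distribution-free inference on the number of changepoints. arXiv:2609.08234.

Ingster, Y. I., A. B. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. *Electron. J. Statist.* 4, 1476–1526.

Malo, P., L. Viitasaari, O. Gorskikh and P. Ilmonen (2018). Non-parametric structural change detection in multivariate systems. arXiv:1805.08512.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.* 85, 1193–1250.

Müller, H.-G. and U. Stadtmüller (1999). Discontinuous versus smooth regression. *Ann. Statist.* 27, 299–337.

Qu, Z. and P. Perron (2007). Estimating and testing structural changes in multivariate regressions. *Econometrica* 75, 459–502.

Rinaldo, A., D. Wang, Q. Wen, R. Willett and Y. Yu (2021). Localizing changes in high-dimensional regression models. *AISTATS*. arXiv:2010.10410.

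Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*

Sejdinovic, D., B. Sriperumbudur, A. Gretton and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41, 2263–2291.

Székely, G. J., M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.

*Tail-robust change point detection and estimation in high-dimensional regression* (2026). Preprint, arXiv:2612.22385.

Weissman, T., E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger (2005). Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory* 51, 5–28.

## Appendix A: Technical proofs

### A.1 Proof (of Lemma 2)

Condition on the errors, and fix $n$, $U$ and a frequency $\xi$. For either term of $R_1$, the difference of characteristic functions in (2) has the form
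$$
\Delta=\frac1N\sum_{t=0}^{T-n}(Z_t-\mathbb EZ_t),
$$
where $Z_t$ is a function of $x_{t+1},\dots,x_{t+n}$ and $|Z_t|\le1$.

Let $Y_t$ be the real or the imaginary part of $Z_t$, and let $\mathcal F_i=\sigma(x_1,\dots,x_i)$. For $t\ge i$ we have $|\mathbb E(Y_t\mid\mathcal F_i)-\mathbb EY_t|\le2\phi(t+1-i)$. At most $n$ windows contain date $i$, and earlier windows are $\mathcal F_{i-1}$-measurable. The Doob martingale of $\sum_tY_t$ therefore has increments bounded by $2n+4C_0$. Since $N\ge T/2$, Azuma's inequality gives
$$
\mathbb E\exp(cT|\Delta|^2/n^2)\le2
$$
for some $c=c(C_0)>0$.

Let $R_{1,U}$ be the sum in $R_1$ for a given $U$. We have $\sum_nn^22^{-n}=6$, so Jensen's inequality over $\xi$, $n$ and the two terms gives $\mathbb E\exp(cTR_{1,U}/12)\le2$. There are at most $p^{2s}$ sets $U$. Hence
$$
\mathbb ER_1\le\frac{12\log(2p^{2s})}{cT}.
$$

For $R_2$, the $Z_t$ are functions of $u_{t+1},\dots,u_{t+n}$. The covariance inequality for bounded strongly mixing variables gives $\mathbb E|\Delta|^2\le Cn/T$. Integrating over $\xi$ and summing over $n$ proves the claim. For fixed $p$, this variance bound also handles $R_1$ under summable strong mixing of the regressors. ∎

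### A.2 Proof (of Theorem 1)

Call a sequence of data realizations and paths $b\in\mathcal B$, indexed by $T\to\infty$, *admissible* if
$$
R_1\le\tau/2,\qquad S_1(b)\le\tau,\qquad k(b)\le2k^0 .
$$
Steps 1–3 are deterministic statements about such sequences, and we pass to subsequences freely. Note that (3) implies $k^0\to\infty$ and $\tau\to0$.

Choose $U$ containing $U^0$ and the support of $b$, and list the variables of $U^0$ first. We may take $d$ constant. Fix $l\ge2$ and put $n=l+q$. Below, $v_j,e_j,x_j,\omega_j$ denote the components of generic windows. By Lemma 1(i),
$$
\|\Gamma(c)-\Theta(c)\otimes G\|=O(\sqrt\tau),\qquad c\in\{\beta^0,b\}.\tag{5}
$$

Let $\mathcal V=\{v:\max_j|v_j|\le M\}$, and let $\mathcal V^*$ be the relatively open subset on which $v_1,\dots,v_n$ are not all equal. For $\psi\in C_c^\infty(\mathcal I^{dn}\times\mathbb R^{qn})$, put
$$
h_\psi(v,e)=\iint\psi(x,\omega)\,\mathcal K(v,e;x,\omega)\,dx\,d\omega .
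$$
This function is smooth. It decreases rapidly in $e$ together with its derivatives, uniformly for bounded $v$.

**Step 1: For every such $\psi$, we have $\int h_\psi\,d\{\Theta(b)-\Theta(\beta^0)\}=O(\sqrt\tau)$.**

Let $\zeta$ be smooth and compactly supported, with $\zeta=1$ on $\mathcal V$. Define
$$
f(x,y)=\frac1{g(x)}\int\psi(x,\omega)e^{i\sum_j\omega_j'y_j}\,d\omega,\qquad
\tilde f(v,e,x)=\zeta(v)f\big(x,(v_j'x_j+e_j)_j\big),
$$
with $f=0$ outside the cube. By A2, the functions $\tilde f$ stay in a bounded subset of the Schwartz space as $T$ varies.

The integral $\int\tilde f\,d\Gamma(c)$ is the average of $f$ over the observed windows, so it is the same for both paths. Moreover, $\int\tilde f\,d(\Theta(c)\otimes G)=\int h_\psi\,d\Theta(c)$. The claim follows from (5) and Lemma 1(ii).

**Step 2: The windows containing a change satisfy a limiting differential equation.**

Let $m_{c,T}$ be the restriction of $(N/k^0)\Theta(c)$ to the locally compact space $\mathcal V^*\times\mathbb R^{qn}$. Each change lies in at most $n-1$ windows, so the total mass is at most $2n$. Along a subsequence, the measures for $\beta^0$ and $b$ converge vaguely to finite measures $m_0$ and $m_b$. Put
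$$
W(x;\omega)=\int\mathcal K(v,e;x,\omega)\,d(m_b-m_0).
$$

Let $\Omega$ be the $q\times q$ matrix with columns $\omega_{l+1},\dots,\omega_{l+q}$. For $j\le l$ and $\eta\in\mathbb R^d$, define
$$
\mathcal D=\det(\Omega)\,\eta'\nabla_{x_j}-\sum_{k=1}^q\big(\operatorname{adj}(\Omega)\,\omega_j\big)_k\,\eta'\nabla_{x_{l+k}} .
$$
We show that
$$
\mathcal DW=0\quad\text{on }\mathbb R^{dn}\times\mathbb R^{qn}.\tag{6}
$$

If $v_1=\dots=v_n$, then
$$
\mathcal D\mathcal K=i\,\eta'v_1\{\det(\Omega)\omega_j-\Omega\operatorname{adj}(\Omega)\omega_j\}\,\mathcal K=0 .
$$
The coefficients of $\mathcal D$ do not depend on $x$. Integration by parts therefore shows that $h_{\mathcal D\psi}$ is zero on constant windows. Hence it is a continuous function vanishing at infinity on $\mathcal V^*\times\mathbb R^{qn}$. Step 1 applied to $\mathcal D\psi$, together with (3), gives
$$
\int h_{\mathcal D\psi}\,d(m_{b,T}-m_{\beta^0,T})=O(T\sqrt\tau/k^0)\to0 .
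$$

In the limit, $\iint\psi\,\mathcal DW\,dx\,d\omega=0$ for every $\psi$. The function $\mathcal DW$ is continuous, so it vanishes for $x\in\mathcal I^{dn}$. It is entire in $x$ because $v$ is bounded. This proves (6).

**Step 3: Solutions of (6) are constant when $\sum_{j\le l} x_j\omega_j'$ and $\omega$ are held fixed.**

Let $w$ be continuously differentiable in $x$, with $\mathcal Dw=0$ for all $j$ and $\eta$. Write $x^\circ$ and $\omega^\circ$ for the first $l$ components, and arrange the last $q$ components as matrices. Take $\Omega=\varepsilon I_q$ with $\varepsilon\ne0$.

The equation says that $w$ is unchanged when $\eta$ is added to $x_j$ and $(\omega_j)_k\eta/\varepsilon$ is subtracted from each $x_{l+k}$. Taking $\eta=-x_j$ for $j=1,\dots,l$ in turn gives
$$
w(x^\circ,0;\,\omega^\circ,\varepsilon I_q)=w(0,A/\varepsilon;\,\omega^\circ,\varepsilon I_q),\qquad A=\sum_{j\le l}x_j\omega_j' .\tag{7}
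$$
Apply this to $w=W$. For fixed $\omega^\circ$ and $\varepsilon$, the left side depends on $x^\circ$ only through $A$. Letting $\varepsilon\to0$, the same is true of $W(x^\circ,0;\omega^\circ,0)$.

**Step 4: No accepted path has substantially fewer than $k^0$ changes.**

Take $l=2$. Suppose that, for some $\delta>0$, we have $\mathbb P(\hat k<(1-\delta)k^0)\ge\delta$ along a subsequence.

By A3, choose $K_i$ with $\mathbb P(|u_t|>K_i)\le\delta4^{-i}/(2n)$ for all $t$ and $T$. By Markov's inequality, the following event has probability at least $1-\delta/2$:
$$
\#\Big\{t\in J^0:\ \max_{t\le t'\le\min(t+n-1,T)}|u_{t'}|>K_i\Big\}\le2^{-i}k^0\quad\text{for all }i\ge1.\tag{8}
$$
Also, $\mathbb P(R_1\le\tau/2)\to1$ by Lemma 2. Hence there is an admissible sequence satisfying (8) with $k(b)<(1-\delta)k^0$.

Fix $\bar x\in\mathbb R^d$, $\bar\omega\in\mathbb R^q$ and $\lambda\in\mathbb R$. Set
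$$
\omega_1=\omega_2=\varepsilon\bar\omega,\qquad x_2=-x_1=\lambda\bar x/\varepsilon .
$$
Then $A=0$, so by Step 3, $W(x^\circ,0;\omega^\circ,0)$ equals its value at $x^\circ=0$. With $\xi=\bar x'(v_2-v_1)\bar\omega$, this reads
$$
\int(1-e^{i\lambda\xi})\,e^{i\varepsilon\bar\omega'(e_1+e_2)}\,d(m_b-m_0)=0 .
$$
Let $\varepsilon\to0$, average over $\lambda\in[-\Lambda,\Lambda]$, and let $\Lambda\to\infty$. Dominated convergence gives $m_b(\xi\ne0)=m_0(\xi\ne0)$.

A non-zero bilinear form vanishes only on a Lebesgue null set. By Fubini's theorem, for almost every $(\bar x,\bar\omega)$ the set $\{\xi\neq0\}$ agrees with $\mathcal J=\{v_1\ne v_2\}$ up to an $(m_b+m_0)$-null set. Thus $m_b(\mathcal J)=m_0(\mathcal J)$.

The set $\mathcal J$ is open and $m_{b,T}(\mathcal J)\le k(b)/k^0$. Therefore $m_b(\mathcal J)\le1-\delta$.

On the other hand, the set on which $|v_2-v_1|\ge\kappa$ and $\max_j|e_j|\le K_i$ is a compact subset of $\mathcal J$. Its $m_0$-measure is at least the upper limit of its $m_{\beta^0,T}$-measure. All but at most $n$ true change points are the first date of a complete window. By A4 and (8), letting $\kappa\downarrow0$ and $i\to\infty$ gives $m_0(\mathcal J)\ge1$, a contradiction.

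Together with $\mathbb P(\hat k>k^0)\to0$, this proves the theorem. ∎

### A.3 Proof (of Theorem 2)

We use the second moment method for mixtures, as in Ingster, Tsybakov and Verzelen (2010). Put $\kappa=\min(M,1/2)$, $B=\lfloor T/3\rfloor$ and $\pi=k_T/B$. For a sufficiently small absolute constant $c$,
$$
\pi\le1/2,\qquad 4B\pi^2\le\log(1+p/4).
$$

Draw a variable $j$ uniformly from $\{1,\dots,p\}$. Only its coefficient in the first equation will be non-zero. Divide the first $3B$ dates into blocks of three, and activate the blocks independently with probability $\pi$. On an active block the coefficient takes the values $(\kappa,\pm\kappa,0)$, and elsewhere it is zero. Let $P_+$ and $P_-$ be the laws of the data for the two choices of sign. In probability, $k^0/k_T\to2$ under the first prior and $k^0/k_T\to3$ under the second.

By symmetry of the regressors, the responses have the same marginal law under $P_+$ and $P_-$. Let $Q$ be the product of this law and the law of the regressors. Fix a sign, and let $\ell_j$ be the likelihood ratio with respect to $Q$ given $j$. Under $Q$, the $\ell_j$ are conditionally independent given the responses and have conditional mean one. Hence
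$$
\chi^2(P_\pm,Q)=(\mathbb E_Q\ell_1^2-1)/p .
$$

Consider the first two dates of a block. Let $g$ be the density of the two values of the chosen regressor. Let $f_0(y)$ and $f_1(y\mid x)$ be the densities of the two responses in an inactive and an active block, and put $\bar f_1(y)=\int f_1(y\mid x)g(x)\,dx$. The $\chi^2$-divergence of one block is
$$
\pi^2\iint\frac{g\,(f_1-\bar f_1)^2}{(1-\pi)f_0+\pi\bar f_1}\le2\pi^2\iint\frac{g f_1^2}{f_0}=\frac{2\pi^2}{1-2\kappa^2}\le4\pi^2 .
$$
Thus $\mathbb E_Q\ell_1^2\le(1+4\pi^2)^B\le1+p/4$, and $\chi^2(P_\pm,Q)\le1/4$.

It follows that $P_+$ and $P_-$ are within total variation distance $1/2$. The test that decides for $P_-$ when $\tilde k>2.5k_T$ therefore errs with probability at least $1/4$ under one of the two laws. Outside an event of vanishing probability, such an error implies $|\tilde k/k^0-1|\ge1/10$, and the path belongs to the stated class. ∎

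### A.4 Proof (of Theorem 3)

By Lemma 2 and Theorem 1, with probability tending to one we have $R_1,R_2\le\tau/2$ and $k^0/2\le\hat k\le k^0$. On this event $\beta^0\in\mathcal C$, which proves (i). Also, every $b\in\mathcal C$ then has $k(b)\le2k^0$.

If (ii) fails, there are $\delta>0$ and an admissible sequence with $R_2\le\tau/2$, $S_2(b)\le\tau$ and
$$
\sum_{t\in J(b)}a_t^D\le H(a^D)-\delta k^0 .\tag{9}
$$
We use Steps 1–3 of Appendix A.2 with $l=2r$. Writing $F_b=\hat F(b)$ and $F_{\beta^0}=F$, we now also have
$$
\|\Theta(c)-\Pi(c)\otimes F_c\|=O(\sqrt\tau),\qquad c\in\{\beta^0,b\}.\tag{10}
$$

Pass to a subsequence along which the following limits exist:

- $\Pi(\beta^0)\to\pi_0$ and $\Pi(b)\to\pi_b$ weakly on $\mathcal V$;
- $(N/k^0)\Pi(\beta^0)\to\mu_0$ and $(N/k^0)\Pi(b)\to\mu_b$ vaguely on $\mathcal V^*$;
- $F_b\to F_\infty$ vaguely, and $G\to G_\infty$ weakly.

**Step 1: The limit measures factorize as $m_0=\mu_0\otimes F$ and $m_b=\mu_b\otimes F$.**

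Step 1 of Appendix A.2, (10) and Lemma 1(ii) give
$$
\int h_\psi\,d(\pi_b\otimes F_\infty)=\int h_\psi\,d(\pi_0\otimes F)
$$
for all $\psi$. Hence $\mathcal K$ has the same integral under these two measures for all $\omega$ and all $x$ in the cube. By analyticity this holds for all $x$. Setting $x=0$ gives $F_\infty=F$.

Next apply Lemma 1(ii) and (10) to products $\chi_1(v)\chi_2(e)$ of smooth compactly supported functions, with $\chi_1$ vanishing near the constant windows. After multiplication by $N/k^0$, the error tends to zero by (3). This proves the factorization.

**Step 2: Let $\mathcal J=\{v_r\ne v_{r+1}\}$. For every $x$, the images of $\mu_b|_{\mathcal J}$ and $\mu_0|_{\mathcal J}$ under $v\mapsto(v_j'x_j)_{j\le2r}$ coincide.**

By Step 1, $W=\varphi_F(\omega)\,w$, where
$$
w(x;\omega)=\int\exp\Big(i\sum_{j\le n}x_j'v_j\omega_j\Big)\,d(\mu_b-\mu_0).
$$
The function $w$ is entire in $(x,\omega)$, and $\varphi_F\ne0$ near the origin. So (6) implies $\mathcal Dw=0$ everywhere.

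Use (7) with $\varepsilon=1$. Its right side now does not involve $\omega^\circ$ except through $A$, since each $\omega_j$ with $j\le l$ is multiplied by $x_j=0$. Therefore, with $\Sigma=\sum_{j\le2r}x_j'v_j\omega_j$, the integral $\int e^{i\Sigma}\,d(\mu_b-\mu_0)$ is a function of $A$ alone.

Now make the substitution
$$
\omega_r\mapsto\omega_r-\lambda\omega_{r+1},\qquad x_{r+1}\mapsto x_{r+1}+\lambda x_r .
$$
It leaves $A$ unchanged and replaces $\Sigma$ by $\Sigma+\lambda\xi$, where $\xi=x_r'(v_{r+1}-v_r)\omega_{r+1}$. Thus
$$
\int e^{i\Sigma}(1-e^{i\lambda\xi})\,d(\mu_b-\mu_0)=0\qquad\text{for all }\lambda .
$$

Average over $\lambda$ and use Fubini's theorem as in Step 4 of Appendix A.2. This gives $\int_{\mathcal J}e^{i\Sigma}\,d(\mu_b-\mu_0)=0$ for almost all $(x^\circ,\omega^\circ)$, and then for all of them by continuity. For fixed $x^\circ$, this is the equality of the Fourier transforms of the two images.

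**Step 3: Inequality (9) is impossible.**

Let $\tilde D(v,e,x)$ be $D$ evaluated at $(x_{j,U^0},v_j'x_j+e_j)_{j\le2r}$. For $c\in\{\beta^0,b\}$,
$$
\frac1{k^0}\sum_{t\in J(c)}a_t^D\ge\frac N{k^0}\int1_{\mathcal J}\tilde D\,d\Gamma(c).
$$
The integrand is the pointwise limit of non-negative smooth minorants with compact support in $\{v_r\neq v_{r+1}\}$. For each minorant, (5), Lemma 1(ii) and (3) allow us to replace $\Gamma(c)$ by $\Theta(c)\otimes G$. We then let $T\to\infty$ and pass to the limit in the minorants. By Steps 1 and 2, the resulting bound is the same for both paths:
$$
\liminf_{T\to\infty}\frac1{k^0}\sum_{t\in J(c)}a_t^D\ge Q(D):=\int1_{\mathcal J}\tilde D\,d(\mu_0\otimes F\otimes G_\infty).\tag{11}
$$

By A4 and compactness of $\{v\in\mathcal V:|v_{r+1}-v_r|\ge\kappa\}$, we have $Q(1)=\mu_0(\mathcal J)\ge1$. Also $H(a^D)+H(a^{1-D})\le k^0$. Applying (11) to $\beta^0$ and $1-D$ gives
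$$
\limsup_{T\to\infty}H(a^D)/k^0\le1-Q(1-D)\le Q(D).
$$
Together with (11) for $b$, this contradicts (9). ∎

### A.5 Proof (of Theorem 4)

Suppose that $D$ is continuous and $\mathbb P(\sum_ta^D_t\le\gamma T)\to1$. By Theorem 3, with probability tending to one,
$$
H(\hat a)\ge L(\hat a)\ge L(a^D)=H(a^D)-o_P(k^0).\tag{12}
$$

We also use the dual form of the Neyman–Pearson lemma. For a finite measure $P$ and a probability measure $Q$,
$$
\nu(P,Q):=\sup\Big\{\int D\,dP:\ 0\le D\le1,\ \int D\,dQ\le\gamma\Big\}=\inf_{\lambda\ge0}\big\{\lambda\gamma+[P-\lambda Q]_+\big\},\tag{13}
$$
where $[\,\cdot\,]_+$ is the total mass of the positive part.

**Part (a).** It suffices to show that every subsequence has a further subsequence along which the claim holds.

Let $P_T$ be the average law of $(z_{t-r+1},\dots,z_{t+r})$ over those $t\in J^0$ for which the window fits. Let $Q_T$ be the corresponding average over all dates. Given the regressors, the response window has density $f(\cdot-(v_j'x_j)_j)$, where $f$ is the density of the error window. This density depends only on the variables in $U^0$. Conditioning on all regressors therefore gives, for every $\lambda\ge0$,
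$$
H_r^*/k^0\le\lambda\gamma+[P_T-\lambda Q_T]_++o(1).
$$

Pass to a subsequence along which the two empirical laws of the coefficient windows and the law of the regressor window converge weakly. Then $P_T\to P$ and $Q_T\to Q$ weakly.

Translation is continuous in $L^1$. The conditional densities of the responses under $P_T$ and $Q_T$ thus converge in $L^1$, uniformly for $x$ in compact sets, to limits that are $L^1$-continuous in $x$. By tightness of the regressors, $[P_T-\lambda Q_T]_+\to[P-\lambda Q]_+$. Hence (13) gives
$$
\limsup_{T\to\infty}H_r^*/k^0\le\nu(P,Q).
$$

Fix $\varepsilon>0$. Approximate a nearly optimal rule in $L^1(P+Q)$ by a continuous one, and scale it down slightly. This gives a continuous $D$ with $\int D\,dQ<\gamma$ and $\int D\,dP\ge\nu(P,Q)-\varepsilon$.

The joint process $(x_t,u_t)$ has summable strong mixing coefficients. So $\sum_ta_t^D$ has variance $O(T)$, and $H(a^D)$ has variance $O(k^0)$. It follows that $a^D$ respects the budget with probability tending to one, and that $H(a^D)/k^0\to\int D\,dP$ in probability. Now apply (12) and let $\varepsilon\to0$.

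**Part (b).** Extend the processes to all $t\in\mathbb Z$. Let $Q$ be the law of the whole observed sequence, and let $P$ be its law on the event $\{\beta^0_0\ne\beta_1^0\}$, without normalization. By stationarity, every report satisfies
$$
\mathbb E\big[a_t1\{t\in J^0\}\big]-\lambda\mathbb Ea_t\le[P-\lambda Q]_+ .
$$
Summing over $t$ and using (13) gives $\mathbb EH(a)\le T\nu(P,Q)$.

By ergodicity, the support of the two-sided path is almost surely a fixed set, which we include in $U^0$. Given $(z_t)_{t\in\mathbb Z}$, the remaining regressors are independent of the coefficients. We may therefore restrict (13) to functions of $(z_t)$. Continuous functions of finitely many coordinates are dense in $L^1(P+Q)$. So there is a continuous window rule $D$ with $\int D\,dQ<\gamma$ and $\int D\,dP\ge\nu(P,Q)-\varepsilon$.

The process $(\beta^0_t,x_t,u_t)$ is ergodic, being the product of an ergodic process and a mixing one. Hence, almost surely, $a^D$ eventually respects the budget and $H(a^D)/T\to\int D\,dP$.

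The ergodic theorem also shows that almost every path satisfies A4 and has $k^0/T$ converging to a positive constant, so that (3) holds. We may thus apply (12) conditionally on the path. Since $0\le H(\hat a)\le T$, we obtain
$$
\liminf_{T\to\infty}\mathbb EH(\hat a)/T\ge\nu(P,Q)-\varepsilon .
$$
Letting $\varepsilon\to0$ completes the proof. ∎
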